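# OPEN-MINDED CONVERGENCE TO THE TRUTH: WHY STABLE INDUCTION COSTS HALF OF CHAITIN'S Ω

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin justifies enumerative induction by showing that it is required for converging to the truth almost everywhere, on a maximal domain, and stably. In its Bayesian version, his argument asks a prior to dismiss the Cartesian scenarios, in which a nonblack raven exists but is never seen. This paper asks what else the prior must dismiss. Call a prior open-minded if it gives positive weight to every computable chance hypothesis about the data. No open-minded prior that can be sampled by a machine achieves even almost everywhere convergence, and the missing information can be measured in digits of the halting probability Ω. Given an oracle $A$, almost everywhere convergence becomes achievable exactly when Ω is not random relative to $A$. Stability costs much more. It can be added if $K^A(\Omega{\restriction}n)\le n/2+O(1)$, and only if $K^A(\Omega{\restriction}n)\le n/2+O(\log n)$. Finally, if "almost everywhere" is weakened to "on a comeager set," two standard forms of the universal prior receive opposite verdicts.

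## §1. Introduction.

A prior can be evaluated by where it leads. Lin [9] proposes that it should achieve the highest achievable mode of convergence to the truth, and he shows that a prior which does so on the question whether all ravens are black must follow enumerative induction. A prior can also be evaluated by what it leaves open. An inquirer who gives no weight to a perfectly definite account of how her data are produced seems dogmatic.

The two evaluations are bound to conflict somewhere, because Lin's inquirer has to dismiss the possibility of a nonblack raven that stays hidden forever. That may be acceptable, since no observation could vindicate that possibility. It would be more troubling if she also had to dismiss ordinary chance hypotheses, which speak only about what will be observed. Must she? And if she need not, what resources does it take to keep them all?

Section 2 formulates the problem and reviews earlier work. Section 3 presents the answer informally, and Sections 4–7 make it precise. The longer proofs are in the Appendix. Defined terms appear in **boldface**.

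## §2. The problem of open-mindedness.

In Lin's *hard raven problem*, each observation is a black raven, a nonraven, or a nonblack raven, and the inquirer asks whether all ravens are black. Four of his modes of convergence are achievable: "almost everywhere," with or without "maximal domain," and with or without "stable." A computable prior achieves the highest of them [9, Theorem 9.4]. But that prior mixes just two IID distributions. It gives no weight even to the hypothesis that black ravens and nonravens alternate.

The obvious remedy is to mix in every computable chance hypothesis. Putnam's diagonal argument [11] shows that the result cannot be computable. Solomonoff [14] and Levin [16] respond by lowering the computational demand. Their universal distribution can be *sampled* by a machine, although its values cannot be calculated.¹ Its ability to confirm that all ravens are black has been counted among its virtues [5, 12].

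That confirmation, however, is guaranteed only with probability one under computable sources, whereas Lin's modes concern open sets of data streams. The closest earlier result is due to Leike and Hutter [8]. They show that Solomonoff's prior, normalized or not, sometimes loses confidence in the unrefuted generalization, which conflicts with Lin's stability.² This leaves open whether some better designed prior could be sampled, open-minded, and stable at once. It also leaves open how far out of reach the combination is, if it is out of reach.

¹ See [15] for a critical assessment of this response.

² Also related are the failures of next-symbol prediction on individual random sequences found in [6, 7].

## §3. An answer.

**3.1. Pricing the modes.** Let the sampling machine consult an oracle $A$. The relevant feature of $A$ turns out to be how much it knows about Chaitin's halting probability Ω. Write $K^A(\Omega{\restriction}n)$ for the length of the shortest program that, with the help of $A$, prints the first $n$ binary digits of Ω. With no help, about $n$ bits are needed. The main results are these:

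| Mode, with or without "maximal domain" | Achievable by an open-minded prior sampled with oracle $A$ |
|---|---|
| "almost everywhere" | if and only if $n-K^A(\Omega{\restriction}n)$ is unbounded above |
| "almost everywhere" + "stable" | if $K^A(\Omega{\restriction}n)\le n/2+O(1)$, and only if $K^A(\Omega{\restriction}n)\le n/2+2\log_2 n+O(1)$ |

Suppose, for example, that the oracle reveals the digits of Ω at a computable set of positions. Any infinite set, however sparse, buys almost everywhere convergence. For stability, 49 percent of the digits are too few and 51 percent are enough.

**3.2. Why one half?** Consider a chance hypothesis on which a rare warning sign may appear at a very late time, to be followed by a nonblack raven. A stable inquirer's doubt about the generalization cannot rise when she sees the sign. So whatever doubt she would have after the sign, she must already have before it. She must therefore carry that doubt on the many histories in which the sign never comes.

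She can reduce the doubt only by giving more probability to the sign's being a false alarm. So she has two expenses: expecting the sign at just that time, and keeping her doubt alive until that time. Their *product* must be at least proportional to the chance of the sign. Each is limited by her oracle's ability to name such late times. This yields a square root in probability, and hence a factor of one half in bits.

**3.3. An argument for closing one's mind.** Even the case with no oracle has a consequence for learning-theoretic Bayesianism.

1. (Evaluative Premise) The best priors for a problem achieve the highest achievable mode of convergence.
2. (Mathematical Premise) For the hard raven problem, a computable prior achieves that mode. Every prior that achieves it converges to the truth whenever all ravens are black [9, Theorem 9.4].
3. (Mathematical Premise) There is a computable chance hypothesis such that no machine-sampled prior that gives it weight converges in all those states (Proposition 5.1).
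4. (Evaluative Conclusion) An inquirer confined to machine-sampled priors ought to give that hypothesis no weight.

Someone who rejects the conclusion can read this as an objection to the first premise. On either reading, the argument for induction excludes more than the Cartesian scenarios.

## §4. Priors and machines: The basics.

Write $\oplus$ for a black raven, $0$ for a nonraven, and $\ominus$ for a nonblack raven. A finite data sequence or infinite data stream is **clean** if $\ominus$ does not occur in it. Reading $\oplus$ as 1 identifies clean sequences with binary strings. I write $\sigma\preceq\tau$ when $\tau$ extends $\sigma$, and $x{\restriction}n$ for the first $n$ entries of $x$.

The **hard raven problem** has a state $(\mathtt{Yes},x)$ for each clean stream $x$ and a state $(\mathtt{No},x)$ for each stream $x$. The states $(\mathtt{No},x)$ with $x$ clean are the **Cartesian scenarios**. A **prior** $\mathbb P$ is a probability measure on the states that gives each finite data sequence positive probability. Put
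$$Y(\sigma)=\mathbb P(\mathtt{Yes}\wedge\sigma),\qquad N(\sigma)=\mathbb P(\mathtt{No}\wedge\sigma).$$

**Definition 4.1** (Lin). A prior **converges to the truth** in $(h,x)$ if $\mathbb P(h\mid x{\restriction}n)\to1$. It converges

- **almost everywhere** if, for each $h$, its failures are nowhere dense among the $h$-states, in the product topology on streams;
- on a **maximal domain** if no prior converges in a strictly larger set of states;
- **stably** if, whenever $(h,x)$ is a state, $n\ge1$, and $\mathbb P(h\mid x{\restriction}n)>1/2$, the posterior of $h$ along $x$ is nondecreasing from stage $n$ on and tends to 1.

**Lemma 4.2.** *Suppose that $\mathbb P(\mathtt{No}\mid x{\restriction}n)\to0$ on every clean stream. Then $\mathbb P$ converges almost everywhere and on a maximal domain. If these posteriors are also nonincreasing and below $1/2$, then $\mathbb P$ converges stably.*

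*Proof.* After $\ominus$, the posterior of `No` is 1. So the failures are exactly the Cartesian scenarios. These are nowhere dense among the `No`-states, since any data sequence can be extended by $\ominus$. No prior converges in both $(\mathtt{Yes},x)$ and $(\mathtt{No},x)$, so the domain is maximal. Under the further assumption, `No` exceeds $1/2$ only after $\ominus$, and `Yes` has the required monotonicity in all its states. □

**Definition 4.3.** A **chance hypothesis** is a computable probability measure $\nu$ on data streams. A prior **gives weight** to $\nu$ if, for some $c>0$, we have $\mathbb P(\sigma)\ge c\,\nu(\sigma)$ for all data sequences $\sigma$. Equivalently, its distribution on streams is a mixture in which $\nu$ has a positive coefficient. A prior is **open-minded** if it gives weight to every chance hypothesis.

**Definition 4.4.** An **$A$-sampler** is a Turing machine with oracle $A$ and a fair coin that prints data one at a time, possibly only finitely many. A prior is **$A$-algorithmic** if its distribution on streams is the output distribution of an $A$-sampler, conditional on the output's being infinite. That event is required to have positive probability.

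The prior **generated** by such a sampler pairs clean outputs with `Yes` and all others with `No`. The positive results below use generated priors. The negative results allow credence in Cartesian scenarios as well.

Fix a standard universal prefix-free oracle machine $U$, whose outputs are binary strings, also used as codes for numbers. Let $K^A(\sigma)$ be the length of its shortest program for $\sigma$ with oracle $A$. Let $\mathbf m^A(\sigma)$ be the probability that it outputs $\sigma$ when run on coin tosses. The superscript is omitted for the empty oracle.

Enumerate the halting programs for the empty oracle, without repetition, as $p_1,p_2,\dots$, and put
$$d_n=2^{-|p_n|},\qquad \Omega_n=\sum_{j\le n}d_j,\qquad \Omega=\lim_n\Omega_n<1 .$$
I identify Ω with its binary expansion. For $u\in[\Omega_{n-1},\Omega_n)$, let $g(u)=U(p_n)$. Thus $g^{-1}(\sigma)$ has Lebesgue measure $\mathbf m(\sigma)$.

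A function is **$A$-semicomputable** if $A$ computes increasing rational approximations to it. A **semimeasure** is a nonnegative function on strings that is at most 1 at the empty string and, at each string, is at least the sum of its values at the immediate extensions. I use the following standard facts [3].

- **(F1)** Every summable $A$-semicomputable $f\ge0$ satisfies $f=O(\mathbf m^A)$. Moreover, $\mathbf m^A$ and $2^{-K^A}$ agree up to constant factors.
- **(F2)** Each of the following is equivalent to the (Martin-Löf) **$A$-randomness** of a binary stream $x$:
  - $K^A(x{\restriction}n)\ge n-O(1)$;
  - $a(x{\restriction}n)=O(2^{-n})$ for every $A$-semicomputable semimeasure $a$;
  - the real $0.x$ lies in only finitely many members of any $A$-computable sequence of open rational intervals of finite total length.
- **(F3)** Ω is random. If its digit positions are split computably into two infinite sets, each resulting subsequence is random relative to the other (van Lambalgen's theorem).
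- **(F4)** Every chance hypothesis is the output distribution of a sampler without oracle.

**Example 4.5.** The **universal sampler** runs $U$ on coin tosses, reads the output as the code of a sampler, and simulates that sampler. It generates the **machine prior**, which is open-minded by (F4). This is the Solomonoff–Levin distribution, conditional on inquiry's going on forever.

In what follows, $c$ and $C$ are positive constants that may change from line to line. The next lemma contains all that the lower bounds use about algorithmic priors.

**Lemma 4.6.** *Let $\mathbb P$ be $A$-algorithmic.*

1. *There is an $A$-semicomputable semimeasure $a$ with $\mathbb P(\sigma)\le C\,a(\sigma)$ for all $\sigma$.*
2. *Let $E_1,E_2,\dots$ be a computable sequence of disjoint finite sets of data sequences whose union is prefix-free. Then $\mathbb P(E_n)\le C\,\mathbf m^A(n)$.*

*Proof.* Let $a(\sigma)$ be the probability that the sampler's output begins with $\sigma$, and divide by the probability of infinite output. For part 2, apply (F1) to $n\mapsto\sum_{\sigma\in E_n}a(\sigma)$, whose sum is at most 1. □

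The sequences $\tau\ominus$ with $\tau$ clean form a prefix-free set. So the same argument shows that the universal sampler prints $\tau\ominus$ with probability $O(\mathbf m(\tau))$. Hence, for clean $\sigma$, the probability that its output extends $\sigma$ and contains $\ominus$ is at most
$$C\,q(\sigma),\qquad\text{where}\quad q(\sigma)=\sum_{\tau\succeq\sigma}\mathbf m(\tau).\tag{1}$$

## §5. The price of "almost everywhere".

The first obstacle comes from a known peculiarity of Ω: although it is random, the reals below it can be effectively enumerated.³

**Proposition 5.1.** *For each clean $\rho$, there is a chance hypothesis $\nu_\rho$ with the following property. If Ω is $A$-random, then no $A$-algorithmic prior that gives weight to $\nu_\rho$ converges to the truth in the state $(\mathtt{Yes},\rho\Omega)$.*

*Proof.* Let $\nu_\rho$ print $\rho$ and then toss a fair coin between $\oplus$ and $0$. As soon as the tosses so far form a string $\tau$ with $0.\tau+2^{-|\tau|}\le\Omega_{|\tau|}$, it switches to printing $\ominus$ forever. No initial segment of Ω triggers the switch.

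Suppose that digit $n+1$ of Ω is 1, as happens infinitely often. If the tosses begin with $(\Omega{\restriction}n)0$, every continuation $\tau$ satisfies
$$0.\tau+2^{-|\tau|}\le 0.(\Omega{\restriction}(n+1))<\Omega,$$
so the switch eventually occurs. Hence a prior giving weight to $\nu_\rho$ has $N(\rho(\Omega{\restriction}n))\ge c2^{-n}$. By Lemma 4.6(1) and (F2), $\mathbb P(\rho(\Omega{\restriction}n))\le C2^{-n}$. So the posterior of `No` is infinitely often at least $c/C$. □

For the modes that do not involve stability, there is no further obstacle.

**Theorem 5.2 (Open Mind Theorem).** *For every oracle $A$, the following are equivalent:*

1. *Some open-minded $A$-algorithmic prior converges to the truth almost everywhere.*
2. *Some open-minded $A$-algorithmic prior converges almost everywhere and on a maximal domain, and gives* `Yes` *a posterior above $1/2$ on all clean data.*
3. *Ω is not $A$-random.*

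The proof is in Appendix A.1. The oracles in clause 3 are known as those that are *not low for* Ω.

³ The resulting failure of the Lebesgue density theorem at Ω is known; see [2], and [4] for its bearing on Bayesian convergence. Proposition 5.1 adapts that example.

## §6. The price of "stable".

A prior as in clause 2 of Theorem 5.2 never lets a true belief slip back below $1/2$. Lin's stability asks in addition that the credence never fall at all. That addition is expensive.

**Theorem 6.1 (Half-Omega Theorem).** *Let $A$ be any oracle.*

1. *If some open-minded $A$-algorithmic prior converges to the truth almost everywhere and stably, then*
$$K^A(\Omega{\restriction}n)\le n/2+2\log_2 n+O(1).$$
2. *If $K^A(\Omega{\restriction}n)\le n/2+O(1)$, then some open-minded $A$-algorithmic prior converges to the truth almost everywhere, on a maximal domain, and stably.*

The two parts are proved in Appendices A.2 and A.3. They determine the coefficient $1/2$ exactly. I have not determined what happens within the logarithmic window between them.

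**Corollary 6.2.** *Let $D$ be an infinite computable set of positions with asymptotic density $\theta$, and let $A$ list the digits of Ω at those positions. Among open-minded $A$-algorithmic priors:*

1. *"almost everywhere" + "maximal domain" is achievable, even if $\theta=0$;*
2. *"almost everywhere" + "stable" is unachievable if $\theta<1/2$;*
3. *all three modes are jointly achievable if $\theta>1/2$.*

*Proof.* Let $D_n$ count the positions in $D$ up to $n$. Copying the known digits and guessing the others gives $\Omega{\restriction}n$ probability $2^{D_n-n}$. So Ω is not $A$-random, and Theorem 5.2 gives clause 1.

If $\theta<1/2$, the remaining digits are $A$-random by (F3). Then $K^A(\Omega{\restriction}n)\ge n-D_n-O(1)$, and Theorem 6.1(1) gives clause 2.

Writing out the remaining digits shows that $K^A(\Omega{\restriction}n)\le n-D_n+O(\log n)$. So Theorem 6.1(2) gives clause 3. □

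In particular, stability does not require a solution to the halting problem. An oracle that omits every third digit of Ω suffices, although by (F3) it cannot compute the omitted digits.

## §7. A weaker conception of "almost everywhere".

An inquirer with no oracle might follow Lin's advice and look for a weaker mode that she can achieve. The natural candidate allows the failures to form a **meager** set, that is, a countable union of nowhere dense sets. The complement of a meager set is **comeager**.

This does not make stability cheaper. The proof of Theorem 6.1(1) needs only stability and convergence in a single `Yes`-state. Without stability, however, the weaker mode separates two familiar ways of being open-minded.

Call $e$ an **index** of a chance hypothesis $\mu_e$ if program $e$, given $(\tau,j)$, returns a nonnegative rational within $2^{-j}$ of $\mu_e(\tau)$. The **mixture prior** has stream distribution proportional to $\sum_e\mathbf m(e)\mu_e$, where the sum is over indices, and gives probability zero to the Cartesian scenarios. Like the machine prior, it weights hypotheses by their simplicity.

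**Theorem 7.1 (Category Theorem).** *Among the states in which all ravens are black, the machine prior converges to the truth on a comeager set. The mixture prior converges to the truth only on a meager set.*

The proof is in Appendix A.4. The second assertion resembles Belot's [1] theorem that Bayesians typically fail to converge. But Belot's argument concerns hypotheses, such as tail properties, whose posterior can always be driven both up and down. Here the hypothesis is refutable by one observation, and a computable prior converges in every state that makes it true.

## §8. Conclusion.

A Bayesian can achieve Lin's highest achievable mode while giving weight to every computable chance hypothesis. She cannot do so with a prior that an unaided machine can sample. For almost everywhere convergence, she needs an unbounded amount of information about Ω, however slowly it accumulates. For stability, she needs half of the information in Ω, up to a logarithmic term. So two modes that the simplest qualitative learner achieves together come far apart once the inquirer is required to be both Bayesian and open-minded.

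## §A. Appendix.

### A.1. Proofs for Section 5: Almost everywhere convergence.

*Proof of Theorem 5.2.* The implication $2\Rightarrow1$ is immediate.

For $1\Rightarrow3$, almost everywhere convergence supplies a clean $\rho$ such that the prior converges in every `Yes`-state extending $\rho$. The prior gives weight to $\nu_\rho$. By Proposition 5.1, Ω is not $A$-random.

For $3\Rightarrow2$, I first show that
$$\mathbf m(\tau)/\mathbf m^A(\tau)\to0\quad\text{as }|\tau|\to\infty.\tag{2}$$
This is one direction of a theorem of Miller [10], and the proof is short. By (F2), there is an $A$-computable sequence of open rational intervals $J_i$ of finite total length, infinitely many of which contain Ω. Let $f(\tau)$ be the sum over $i$ of the Lebesgue measures of $J_i\cap g^{-1}(\tau)$. Then $f$ is summable and $A$-semicomputable, so $f=O(\mathbf m^A)$.

For each $k$, some interval $[\Omega_s,\Omega)$ is included in $k$ of the $J_i$. Hence $f(\tau)\ge k\,\mathbf m(\tau)$ for every $\tau$ other than $U(p_1),\dots,U(p_s)$. This proves (2).

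Now fix a small rational $\varepsilon>0$. With probability $\varepsilon$, run the universal sampler. Otherwise run $U^A$ on coin tosses and, if it outputs $\tau$, print $\tau\oplus\oplus\cdots$. The generated prior is open-minded. By (1), for clean $\sigma$,
$$\frac{N(\sigma)}{Y(\sigma)}\le\frac{\varepsilon C\sum_{\tau\succeq\sigma}\mathbf m(\tau)}{(1-\varepsilon)\sum_{\tau\succeq\sigma}\mathbf m^A(\tau)}\le\frac{\varepsilon C}{1-\varepsilon}\,\sup_{|\tau|\ge|\sigma|}\frac{\mathbf m(\tau)}{\mathbf m^A(\tau)}.$$
By (2), this tends to zero with $|\sigma|$, and for small enough $\varepsilon$ it is always below 1. Apply Lemma 4.2. □

### A.2. Proofs for Section 6: Half is necessary.

*Proof of Theorem 6.1(1).* Let $\mathbb P$ be as stated. It converges in some `Yes`-state, so there is a nonempty clean $\rho$ with $\mathbb P(\mathtt{Yes}\mid\rho)>1/2$. By stability, the doubt
$$r(\sigma)=N(\sigma)/\mathbb P(\sigma)$$
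is nonincreasing from $\rho$ on, and tends to zero, along every clean stream through $\rho$.

This convergence is uniform. For each $\varepsilon>0$, the clean $\sigma\succeq\rho$ with $r(\sigma)\ge\varepsilon$ form a finitely branching tree with no infinite path. By König's lemma, that tree is finite.

*Step 1: The warning signs.* Divide the positions after $\rho$ into consecutive blocks, the $n$th of length $|p_n|$. Let $\nu$ print $\rho$ and then toss a fair coin between $\oplus$ and $0$, until some block consists entirely of $\oplus$. After that block it prints $\ominus$ forever. This is a chance hypothesis, so $\mathbb P\ge c\nu$ on data sequences for some $c>0$.

Let $G_n$ be the set of clean sequences consisting of $\rho$ and $n-1$ blocks, none entirely $\oplus$. For $\sigma\in G_n$, let $\sigma^*$ be $\sigma$ followed by a block of $\oplus$, and put $E_n=\{\sigma^*:\sigma\in G_n\}$. Then
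$$\nu(\sigma^*\ominus)=d_n\nu(\sigma),\qquad \nu(G_n)=\prod_{j<n}(1-d_j)\ge1-\Omega .$$

*Step 2: The product inequality.* For $\sigma\in G_n$, stability gives $r(\sigma)\ge r(\sigma^*)$. Therefore
$$N(\sigma)\,\mathbb P(\sigma^*)\ \ge\ \mathbb P(\sigma)\,N(\sigma^*)\ \ge\ \mathbb P(\sigma)\,\mathbb P(\sigma^*\ominus)\ \ge\ c^2d_n\,\nu(\sigma)^2 .$$
Take square roots, sum over $G_n$, and apply the Cauchy–Schwarz inequality:
$$N(G_n)\,\mathbb P(E_n)\ \ge\ c^2(1-\Omega)^2\,d_n.\tag{3}$$

*Step 3: Bounding both factors.* The sets $E_n$ are disjoint and their union is prefix-free. So Lemma 4.6 gives $\mathbb P(E_n)\le C\mathbf m^A(n)$.

Let $R_n$ be the probability that the data extend $\rho$ and that the first $\ominus$ falls in block $n$. The same lemma gives $R_n\le C\mathbf m^A(n)$. Let $N_n$ be the sum of $N(\sigma)$ over *all* clean $\sigma$ consisting of $\rho$ and $n-1$ blocks. Then $N_n=R_n+N_{n+1}$. Also $N_n\to0$, because $r$ converges uniformly. Hence
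$$N(G_n)\le N_n=\sum_{j\ge n}R_j\le C\,t_n,\qquad\text{where}\quad t_n=\sum_{j\ge n}\mathbf m^A(j).$$
So (3) yields $d_n\le C\,\mathbf m^A(n)\,t_n$. Since $t_n$ is decreasing, summing gives
$$\Omega-\Omega_{n-1}\le C\,t_n^2.\tag{4}$$

*Step 4: Compressing Ω.* Given a large $k$, let $n$ be greatest with $\Omega-\Omega_{n-1}\ge2^{-k}$. By (4), $t_n\ge c2^{-k/2}$. For every $j\ge n$ we have $\Omega-\Omega_j<2^{-k}$, and so
$$\lfloor2^k\Omega\rfloor-\lfloor2^k\Omega_j\rfloor\in\{0,1\}.$$

Consider the following random procedure. Choose $k\ge1$ with probability $1/(k(k+1))$, choose $j$ with probability $\mathbf m^A(j)$, and choose a fair bit $b$. Output the $k$-digit binary numeral for $\lfloor2^k\Omega_j\rfloor+b$, if there is one. The output probabilities are summable and $A$-semicomputable, and that of $\Omega{\restriction}k$ is at least $c2^{-k/2}/k^2$. By (F1),
$$K^A(\Omega{\restriction}k)\le k/2+2\log_2k+O(1).\qquad\square$$

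### A.3. Proofs for Section 6: Half is sufficient.

The idea is to sample a clean stream and, independently, a rule for interrupting it with a nonblack raven. Independence secures stability. Open-mindedness requires that the stream and the rule sometimes fit each other. They will fit when both are built from the same correct guess at $\Omega{\restriction}k$. Each guess succeeds with probability at least $c2^{-k/2}$, so both do with probability at least $c^22^{-k}$, which is just enough.

A **stopping rule** is a function $h\ge0$ on clean sequences such that $\sum_{n\ge0}h(x{\restriction}n)=1$ for every clean stream $x$. Thus $h(x{\restriction}n)$ is the probability of interrupting $x$ after exactly $n$ data.

**Lemma A.1 (Factoring Lemma).** *Let $f\ge0$ be a rational function on clean sequences, with finite support and total at most a rational $\delta>0$. From $f$ and $\delta$ one can compute a probability measure $y$ on clean streams and a finitely supported rational stopping rule $h$ such that*
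$$y(\sigma)h(\sigma)\ge f(\sigma)/\delta\quad\text{for all clean }\sigma.$$

*Proof.* Put $F(\sigma)=\sum_{\tau\succeq\sigma}f(\tau)$. Define $y$ by applying Solomonoff's normalization to $F$:
$$y(\sigma b)=y(\sigma)\,\frac{F(\sigma b)}{F(\sigma\oplus)+F(\sigma0)}\qquad(b\in\{\oplus,0\}).$$
When the denominator vanishes, split $y(\sigma)$ equally. By induction, $y(\sigma)>0$ whenever $F(\sigma)>0$. Read a quotient with numerator zero as zero. Then
$$\frac{F(\sigma)}{y(\sigma)}\ \ge\ \frac{f(\sigma)}{y(\sigma)}+\frac{F(\sigma b)}{y(\sigma b)},$$
with equality if $F(\sigma b)>0$. Telescoping gives $\sum_n f(x{\restriction}n)/y(x{\restriction}n)\le\delta$ for every clean $x$.

Choose a length $\ell$ beyond the support of $f$. Below that length, put $h=f/(\delta y)$. At length $\ell$, put $h(\sigma)=1-\sum_{\tau\prec\sigma}h(\tau)$, which is nonnegative. Beyond it, put $h=0$. □

*Proof of Theorem 6.1(2).*

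*Step 1: Guesses.* Call a binary string $\alpha$ **good** if $0.\alpha<\Omega$. Goodness can be verified by waiting for a stage $s$ with $\Omega_s>0.\alpha$. For good $\alpha$, let $f_\alpha(\sigma)$ be the Lebesgue measure of
$$g^{-1}(\sigma)\cap[\,0.\alpha-2^{-|\alpha|},\ 0.\alpha\,).$$
The finite table of $f_\alpha$ can be computed at stage $s$. Lemma A.1, with $\delta=2^{-|\alpha|}$, gives $y_\alpha$ and $h_\alpha$.

Every $\Omega{\restriction}k$ is good, and the corresponding intervals cover $[0,\Omega)$. By assumption, $\mathbf m^A(\Omega{\restriction}k)^2\ge c2^{-k}$. So for every clean $\sigma$,
$$\sum_k\mathbf m^A(\Omega{\restriction}k)^2\,y_{\Omega\restriction k}(\sigma)\,h_{\Omega\restriction k}(\sigma)\ \ge\ c\sum_kf_{\Omega\restriction k}(\sigma)\ \ge\ c\,\mathbf m(\sigma).\tag{5}$$

*Step 2: Forecasters.* Call a program $e\ge1$ a **forecaster** if it returns, for every data sequence, a strictly positive rational probability vector for the next datum. Let $\nu_e$ be the resulting measure. Let $\nu_e^\circ$ be the measure on clean streams obtained by renormalizing each forecast to $\{\oplus,0\}$. Then $\nu_e^\circ(\sigma)\ge\nu_e(\sigma)$ for clean $\sigma$.

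Every chance hypothesis $\nu$ satisfies $\nu\le4\nu_e$ for some forecaster $e$. To see this, average $\nu$ with the uniform measure, and replace each forecast at length $n$ by a rational one that is at least $1-2^{-n-2}$ times as large in each coordinate. So it suffices to give weight to every $\nu_e$.

*Step 3: The sampler.* Choose $e$ with probability $2^{-e}$. Run $U^A$ twice, on fresh coin tosses, to obtain $\alpha$ and $\beta$. Wait until both are verified to be good. Then proceed as follows.

- Generate a clean stream, datum by datum, from $\frac12y_\alpha+\frac12\nu_e^\circ$.
- With probability $2/3$, print it without interruption.
- With probability $1/3$, print it until it is interrupted according to $h_\beta$. Then print $\ominus$, and continue according to the forecasts of $e$.

Before generating datum $n+1$, the sampler checks that $e$ returns a strictly positive rational probability vector on all data sequences of length at most $n$. It goes no further unless the check succeeds.

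Up to a null set, the output is infinite exactly when $e$ is a forecaster and both guesses are returned and good. These are separate conditions on $e$, $\alpha$, and $\beta$, so the three remain independent after conditioning. Let $\mathbb P$ be the generated prior.

*Step 4: Stability.* Let $y$ be the conditional average of $\frac12y_\alpha+\frac12\nu_e^\circ$, and let $h$ be the conditional average of $h_\beta$. Then $y$ is positive on clean sequences, and $h$ is a stopping rule. By independence, for clean $\sigma$,
$$Y(\sigma)=\tfrac23\,y(\sigma),\qquad N(\sigma)=\tfrac13\,y(\sigma)\Bigl(1-\sum_{\tau\prec\sigma}h(\tau)\Bigr).$$
Along every clean stream, therefore, the odds $N/Y$ start at $1/2$, never increase, and tend to zero. By Lemma 4.2, $\mathbb P$ achieves all three modes.

*Step 5: Open-mindedness.* Fix a forecaster $e$. For clean $\sigma$,
$$\mathbb P(\sigma)\ge\tfrac13\,2^{-e}\nu_e^\circ(\sigma)\ge\tfrac13\,2^{-e}\nu_e(\sigma).$$
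Every other data sequence has the form $\sigma{\ominus}\tau$ with $\sigma$ clean. Count only the runs in which $e$ is chosen, $\alpha=\beta=\Omega{\restriction}k$ for some $k$, the stream comes from $y_\alpha$, and it is interrupted at $\sigma$. By (5),
$$\mathbb P(\sigma{\ominus}\tau)\ \ge\ \tfrac16\,2^{-e}\,c\,\mathbf m(\sigma)\,\frac{\nu_e(\sigma{\ominus}\tau)}{\nu_e(\sigma\ominus)}.$$
The function $\sigma\mapsto\nu_e(\sigma\ominus)$ on clean sequences is computable and summable, so it is $O(\mathbf m)$ by (F1). Hence $\mathbb P(\sigma{\ominus}\tau)\ge c_e\,\nu_e(\sigma{\ominus}\tau)$, with $c_e>0$ independent of $\sigma$ and $\tau$. So $\mathbb P$ gives weight to $\nu_e$. In particular, it is positive on all data sequences, as a prior must be. □

### A.4. Proofs for Section 7: The two universal priors.

*Proof of Theorem 7.1 for the machine prior.* Fix a clean $\sigma$ and $\varepsilon>0$. It suffices to find a clean $\rho\succeq\sigma$ such that $N(\tau)/Y(\tau)\le\varepsilon$ for all clean $\tau\succeq\rho$. For then the streams on which the limit superior of the odds is at most $\varepsilon$ include a dense open set, and we can intersect over rational $\varepsilon$.

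For $k\ge1$, define a sampler $T_k$ that moves between **posts**. A post is a pair $(\rho,b)$, where $\rho$ is the clean output so far and $b>0$ is the probability of reaching that post. The first post is $(\sigma,1)$.

At $(\rho,b)$, the sampler draws $u$ uniformly from $[0,b)$ and goes through $p_1,p_2,\dots$ in stages. Whenever $U(p_s)\succeq\rho$, it allots to $p_s$ the next interval of length $2^kd_s$, starting from 0. If $u$ lies in that interval, it extends its output to $U(p_s)$, and then prints one $\oplus$ at each later stage.

If the total length allotted ever exceeds $b$, the sampler leaves the post. It pads its output with $\oplus$ to a length that exceeds $|\rho|$ and does not depend on $u$. There are finitely many possible results $\rho'$, with computable rational probabilities $b'$ summing to $b$. The pairs $(\rho',b')$ are the posts of the next generation.

Suppose that every post is left. Then $b<2^kq(\rho)$ at every post. The posts of generation $j$ have pairwise incomparable strings of length at least $j$, and their probabilities sum to 1. So
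$$1<2^k\sum_{|\tau|\ge j}\mathbf m(\tau)\quad\text{for every }j,$$
which is impossible. Hence some post $(\rho,b)$ is never left.

At that post, each $p_s$ with $U(p_s)\succeq\rho$ contributes probability $2^kd_s$ to the infinite clean output $U(p_s)\oplus\oplus\cdots$. So, for clean $\tau\succeq\rho$, the sampler $T_k$ prints an infinite clean stream through $\tau$ with probability at least $2^kq(\tau)$. By (F1), the universal sampler simulates $T_k$ with probability at least $c_\sigma/k^2$, where $c_\sigma$ does not depend on $k$. Together with (1), this gives
$$N(\tau)/Y(\tau)\le Ck^2/(c_\sigma2^k)\quad\text{for all clean }\tau\succeq\rho .$$
Choose $k$ so large that the bound is at most $\varepsilon$. □

*Proof of Theorem 7.1 for the mixture prior.* Normalization does not affect posteriors, so I omit it.

Each index $e$ has a twin $e'$, in the manner of Goodman's "grue": $\mu_{e'}$ follows $\mu_e$ for $e$ steps and then prints $\ominus$ forever. The map $e\mapsto e'$ can be taken computable and injective, so $\mathbf m(e')\ge c\,\mathbf m(e)$ by (F1). Likewise, the point mass on $\rho\ominus\ominus\cdots$ has weight at least $c\,\mathbf m(\rho)$. Thus, for one fixed $c>0$ and every clean $\rho$ of length $n$,
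$$N(\rho)\ge c\sum_{e\ge n}\mathbf m(e)\mu_e(\rho)\qquad\text{and}\qquad N(\rho)\ge c\,\mathbf m(\rho),\tag{6}$$
where the sum is over indices.

Fix a clean $\sigma$. I now diagonalize against the indices below $n$, as in the construction of nonstochastic strings [13]. Let $J_n$ be the set of programs $e<n$ that return nonnegative rationals on all inputs $(\tau,2n)$ with $\tau$ clean of length $n$, and whose returned values sum to at most 2. Every index below $n$ belongs to $J_n$. The set $J_n$ is uniformly computably enumerable, so it can be computed from $n$ and $|J_n|$.

By averaging, some clean $\rho\succeq\sigma$ of length $n$ receives values totaling at most $2n2^{|\sigma|-n}$ from the programs in $J_n$. Take the first such $\rho$. Then
$$\sum_{e<n}\mathbf m(e)\mu_e(\rho)\le2n2^{|\sigma|-n}+n4^{-n}.$$
On the other hand, $\rho$ is computable from $n$ and $|J_n|\le n$, so $\mathbf m(\rho)\ge c_\sigma n^{-3}$ by (F1). For large $n$, the displayed sum is therefore at most $\mathbf m(\rho)$. By (6), $\mathbb P(\rho)\le2N(\rho)/c$.

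So every clean sequence has arbitrarily long clean extensions at which the posterior of `No` is at least $c/2$. The clean streams with infinitely many such initial segments form a countable intersection of dense open sets. Convergence to `Yes` fails on all of them. □
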